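\documentclass{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\hub}{\operatorname{hub}}
\newcommand{\Gen}{\operatorname{Gen}}
\newcommand{\pty}{\operatorname{par}}
\newcommand{\ete}{\epsilon_{\mathrm{te}}}
\newcommand{\etr}{\epsilon_{\mathrm{tr}}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

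\title{Optimal Gradient Stability for Goldstein Stationarity\\ under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-average gradient stability was introduced by Chen, Wei, Yuan and Luo to study nonsmooth nonconvex learning when the Lipschitz constants have only a finite $p$th moment, $p\in(1,2]$.
They bound the generalization error of an $\epsilon$-stable algorithm by $O(\epsilon^{p-1}+n^{-(p-1)/p})$ and obtain the population Goldstein rate $n^{-(p-1)/(3p-1)}$.
We determine how far these results can be improved.
First, a one-dimensional example shows that the exponent $p-1$ is optimal.
Second, we find the best stability compatible with a given accuracy.
For Goldstein accuracy $\gamma$ at a fixed radius, it is $(\gamma^{-3}/n)^{1/p}+\gamma^{-p/(p-1)}/n$ up to logarithmic factors.
The lower bound covers all algorithms, with unlimited computation and data reuse.
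The upper bound is attained by a first-order method that randomly discards small gradients.
Consequently, the best dimension-independent rate that their theorem can certify, for any algorithm, is $n^{-(p-1)/\max\{4p-3,\,p+1\}}$ up to logarithmic factors.
Their rate is thus optimal for this approach when $p=2$ and improvable for every $p<2$.
For every $p$, the approach remains polynomially slower than a direct one-pass analysis.
\end{abstract}

\section{Introduction}

A learning algorithm sees a finite dataset but is judged on the distribution that produced it.
For a loss $f(x;\xi)$ and an unknown distribution $\mathcal D$, the quantity of interest is the population risk
\[
F(x)=\E_{\xi\sim\mathcal D}[f(x;\xi)].
\]
Training has access only to an i.i.d.\ sample $S=(\xi_1,\dots,\xi_n)$ and its empirical risk
\[
F_S(x)=\frac1n\sum_{i=1}^nf(x;\xi_i).
\]
When the loss is neither convex nor smooth, a standard goal is a Goldstein stationary point of $F$.
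At such a point, some convex combination of gradients taken within distance $\delta$ has norm at most $\gamma$ \citep{goldstein,zhang}.

Algorithmic stability transfers guarantees from $F_S$ to $F$ at no cost in the dimension \citep{bousquet}.
\citet{lei} developed it for stationarity measures.
\citet{chen} extended it to Goldstein stationarity and to losses whose Lipschitz constants have only a $p$th moment.
They proved that on-average gradient stability $\epsilon$ gives generalization error $O(\epsilon^{p-1}+n^{-(p-1)/p})$.
Applied to online-to-nonconvex conversion (O2NC), this yields the population rate $n^{-(p-1)/(3p-1)}$.

However, a single pass of O2NC, analyzed directly on $F$, has the faster rate $n^{-(p-1)/(2p-1)}$ \citep{cutkosky,liu}.
The stability argument could be losing in two places.
One is the power $\epsilon^{p-1}$, since the companion theorem of \citet{chen} for smooth losses is linear in $\epsilon$.
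The other is the algorithm, since a different method might reach the same accuracy with far better stability.
Lower bounds for the generalization error are listed as an open direction in their conclusion.

In this paper we settle both questions, up to logarithmic factors in the second.
Table~\ref{tab} lists the resulting bounds.
\begin{itemize}[leftmargin=0.6cm,itemsep=0cm]
\item We show that the power $\epsilon^{p-1}$ is necessary for every $n$ and $\epsilon$, even for deterministic algorithms on the real line (Theorem~\ref{thm:parity}).
\item We determine the optimal stability at a given accuracy (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
The definition has two conditions, one at a fresh sample and one at the replaced sample, and we obtain the optimum for each.
The first is governed by bounded gradients for every $p$.
The second is governed by rare large gradients when $p<3/2$.
One algorithm attains both optima.
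\item We deduce that the best rate certified by the theorem of \citet{chen} is $n^{-(p-1)/(4p-3)}$ for $p\ge4/3$ and $n^{-(p-1)/(p+1)}$ for $p\le4/3$ (Corollary~\ref{cor:rate}).
For $p=2$, no choice of algorithm improves their exponent $1/5$.
\end{itemize}

\begin{table}[t]
\centering
\caption{Dimension-independent bounds for Goldstein stationarity. The radius, the initial gap and the moment bound are fixed, and $\widetilde\Theta$ hides powers of $\log n$.}
\label{tab}
\vspace{4pt}
\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcc}
\toprule
Quantity & \citet{chen} & This paper\\
\midrule
Generalization error at stability $\epsilon$ & $O\big(\epsilon^{p-1}+n^{-\frac{p-1}p}\big)$ & $\Omega\big(\epsilon^{p-1}+n^{-\frac{p-1}p}\big)$\\
Stability at accuracy $\gamma$ & $O\big((\gamma^{-\frac{2p-1}{p-1}}/n)^{\frac1p}\big)$ & $\widetilde\Theta\big((\gamma^{-3}/n)^{\frac1p}+\gamma^{-\frac p{p-1}}/n\big)$\\
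Rate certified by stability & $O\big(n^{-\frac{p-1}{3p-1}}\big)$ & $\widetilde\Theta\big(n^{-\frac{p-1}{\max\{4p-3,\,p+1\}}}\big)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:gen} treats the generalization bound.
Section~\ref{sec:opt} presents the optimal stability and its consequence for population rates.
Section~\ref{sec:proof} proves the main lower bound, and Section~\ref{sec:end} concludes.

\section{Related Work}\label{sec:related}

We describe the closest lower bounds and the sources of our techniques.

\subsection{Limits of Algorithmic Stability}

\citet{chenjinyu} derived stability lower bounds for convex optimization from statistical lower bounds.
Such a reduction gives nothing once the accuracy is much coarser than the minimax rate, which is the regime needed here.
\citet{bassily} proved lower bounds for specific gradient methods on nonsmooth convex losses.
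\citet{chakraborty} studied minimax estimation under stability constraints, including heavy-tailed mean estimation.
\citet{dewasurendra} and \citet{nguyencung} showed that tail bounds for uniformly stable algorithms with bounded losses are sharp.
These works do not address gradient stability under a $p$th moment condition.

\subsection{Complexity of Nonconvex Optimization}

\citet{carmon} and \citet{arjevani} proved oracle lower bounds by means of functions that must be solved one stage after another.
\citet{fradin} treated heavy-tailed noise, and \citet{kornowski} proved that zero-respecting methods need $\Omega(\delta^{-1}\gamma^{-3})$ exact gradients for Goldstein stationarity.
Our instance also proceeds in stages.
Counting queries does not bound stability, however, because many queries may involve the same few samples.
Our upper bound modifies O2NC \citep{cutkosky}, in the form used by \citet{chen}, by a form of importance sampling \citep{zhao,wangni}.

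\subsection{Fingerprinting and Memorization}

An accurate estimate of a high-dimensional mean is correlated with many of the samples behind it \citep{bun,dwork}.
\citet{attias} used this to prove memorization in convex learning.
\citet{hardt} and \citet{steinke} showed that an adaptive analyst can identify samples and then withhold later information from them.
Lemma~\ref{lem:memory} builds on both ideas.
Here the adaptive procedure has to be encoded in one fixed Lipschitz loss, which the learner knows in full.

\section{Tightness of the Generalization Bound}\label{sec:gen}

This section fixes the setting and proves that the exponent $p-1$ cannot be raised.

\subsection{The Problem Setting}

Let $p\in(1,2]$ and $q=p/(p-1)$.
The letters $c$ and $C$ denote positive constants that depend at most on $p$.
For a Lipschitz function $h$, the Goldstein subdifferential $\partial_\delta h(x)$ is the convex hull of the Clarke subgradients on the ball $\mathbb B(x,\delta)$.
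We write $h_r(x)$ for the average of $h$ over $\mathbb B(x,r)$.
The function $h_r$ is differentiable, and $\nabla h_r(x)\in\partial_rh(x)$ \citep{lin}.
The projection onto $\mathbb B(0,G)$ is denoted by $\clip_G$.

\begin{assumption}\label{ass}
Each $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz, and $\E[L(\xi)^p]\le L^p$.
\end{assumption}

Let $\mathcal P$ be the class of problems $(f,\mathcal D)$, in any finite dimension, that satisfy Assumption~\ref{ass} and $\E[F_S(0)-\inf F_S]\le\Delta$.
An algorithm is any randomized rule that maps $S$ to a point.
It may depend on $f$ and on the parameters of the class, but not on $\mathcal D$.
We call it \emph{$(\delta,\gamma)$-accurate} if $\E\dist(0,\partial_\delta F(A(S)))\le\gamma$ on all of $\mathcal P$.

\begin{definition}[{\citealp[Definition~25]{chen}}]
Let $S^{(i)}$ be $S$ with $\xi_i$ replaced by an independent copy $\xi_i'$, and let $\xi$ be a further independent sample.
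At smoothing radius $r$, the test and training stabilities of $A$ are given by
\begin{align*}
\ete^p&=\frac1n\sum_{i=1}^n\E\|\nabla f_r(A(S);\xi)-\nabla f_r(A(S^{(i)});\xi)\|^p,\\
\etr&=\frac1n\sum_{i=1}^n\E\|\nabla f_r(A(S);\xi_i)-\nabla f_r(A(S^{(i)});\xi_i)\|.
\end{align*}
The \emph{on-average gradient stability} of $A$ is $\max\{\ete,\etr\}$.
\end{definition}

\begin{theorem}[{\citealp[Theorem~27]{chen}}]\label{thm:chen}
Under Assumption~\ref{ass}, if $\max\{\ete,\etr\}\le\epsilon$, then
\[
\E\|\nabla F_r(A(S))-\nabla(F_S)_r(A(S))\|\le\Gen(\epsilon):=2\epsilon+C_p(2L)^{2-p}\Big(\frac{(2L)^p}n+4\epsilon^p\Big)^{1/q},
\]
where $C_2=1$ and $C_p=\frac p{2(p-1)}\big(\frac{4(p-1)}{2-p}\big)^{(2-p)/p}$ for $p<2$.
\end{theorem}

\subsection{A Parity Example}

The next result shows that the term $\epsilon^{p-1}$ appears in the population Goldstein measure itself.

\begin{theorem}\label{thm:parity}
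Let $n\ge1$, $\delta>0$ and $0<\epsilon\le L$.
There are a problem on $\R$ satisfying Assumption~\ref{ass} and a deterministic algorithm such that, for every $r\in(0,\delta]$,
\[
\max\{\ete,\etr\}\le\epsilon\qquad\text{and}\qquad\E|(F_S)_r'(A(S))|\le Ln^{-1/q},
\]
while both $\E|F_r'(A(S))-(F_S)_r'(A(S))|$ and $\E\dist(0,\partial_\delta F(A(S)))$ are at least $L^{2-p}\epsilon^{p-1}/16$.
\end{theorem}

\begin{proof}
\step{Step 1: Construction.}
Put $\pi=(\epsilon/4L)^p$ and $B=L/(2\pi^{1/p})$.
Let $\xi=0$ with probability $1-\pi$, and otherwise let $\xi$ be uniform on $\{\pm1,\dots,\pm2n\}$.
For a set $I$ of at most $n$ nonzero symbols, let $\pty(I)$ be the product of their signs, and define
\[
g(I,\xi)=B\big[\mathbf 1_{\xi\ne0}\pty(I\cup\{\xi\})-\pi\pty(I)\big].
\]
Assign distinct multiples $x_I$ of $8\delta$ to these sets.
Let $\varphi$ be $1$-Lipschitz, with $\varphi(x)=x$ for $|x|\le2\delta$ and $\varphi(x)=0$ for $|x|\ge4\delta$.
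Set $f(x;\xi)=\sum_Ig(I,\xi)\varphi(x-x_I)$.
Assumption~\ref{ass} holds with $L(\xi)=B(\mathbf 1_{\xi\ne0}+\pi)$.
The loss is linear within distance $2\delta$ of $x_I$, with slope $g(I,\xi)$.
The algorithm returns $x_I$, where $I$ is the set of nonzero symbols in $S$.

\step{Step 2: Stability.}
The output can change only if $\xi_i$ or $\xi_i'$ is nonzero.
Hence $\ete^p\le2\pi(2L)^p\le\epsilon^p$.
If $\xi_i\ne0$ and $\xi_i'=0$, the set $I\cup\{\xi_i\}$ is the same for $S$ and $S^{(i)}$.
So the first term of $g(I,\xi_i)$ changes with probability at most $\pi^2$, and
\[
\etr\le2B\pi^2+2B\pi\cdot2\pi=3L\pi^{2-1/p}\le\epsilon.
\]

\step{Step 3: Errors.}
Let $k$ be the number of nonzero samples, and let $j\le k$ be the number of negative elements of $I$. Then
\[
F_S'(x_I)=B\pty(I)\Big(\frac kn-\pi\Big),\qquad F'(x_I)=B\pty(I)\Big(\frac{\pi j}{2n}-\pi\Big).
\]
Thus $|F'(x_I)|\ge B\pi/2$ and $\E|F'(x_I)-F_S'(x_I)|\ge B\,\E[k]/(2n)=B\pi/2$.
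We have $B\pi/2\ge L^{2-p}\epsilon^{p-1}/16$.
Finally, $\E|F_S'(x_I)|\le B\min\{2\pi,\sqrt{\pi/n}\}\le Ln^{-1/q}$, using the first bound when $\pi\le1/n$ and the second otherwise.
\end{proof}

\begin{remark}
The term $n^{-1/q}$ is necessary for the usual reason.
Let $f(x;\xi)=\xi\varphi(x)$, with $\xi=Ln^{1/p}$ with probability $1/n$ and $\xi=0$ otherwise.
The algorithm that always returns $0$ has generalization error at least $Ln^{-1/q}/2$ for $n\ge2$.
So Theorem~\ref{thm:chen} is tight up to constants for all $\epsilon\le L$.
\end{remark}

\section{Optimal Stability for Goldstein Stationarity}\label{sec:opt}

Since the generalization bound is tight, any gain must come from a more stable algorithm.
To state the results, let
\[
N_j=\frac\Delta{\delta\gamma}\Big(\frac L\gamma\Big)^j.
\]
O2NC takes $O(N_q)$ steps, and Proposition~29 of \citet{chen} bounds its stability by $O(L(N_q/n)^{1/p})$.

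\subsection{Upper Bound by Thinning}

Algorithm~\ref{alg} clips large gradients and keeps a small gradient only with small probability.
A discarded gradient has no effect on the output, so the output depends on far fewer samples than are read.
We consider two ways of choosing indices.
In the \emph{resampling} version, each $i_m$ is independent and uniform on $[n]$.
In the \emph{one-pass} version, $i_m=m$ and $KT\le n$.

\begin{algorithm}[t]
\caption{Thinned online-to-nonconvex conversion}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} radii $r$ and $\rho$, number of epochs $K$, epoch length $T$
\STATE $G=LT^{1/p}$, \ $D=\rho/T$, \ $w_0=0$
\FOR{$m=1,\dots,KT$}
\STATE If $T$ divides $m-1$, start a new epoch with $h_m=0$
\STATE Draw $s_m,U_m$ uniformly from $[0,1]$ and $u_m$ uniformly from $\mathbb B(0,1)$
\STATE $z_m=w_{m-1}+s_mh_m$, \quad $w_m=w_{m-1}+h_m$
\STATE $v_m=\clip_G(\nabla f(z_m+ru_m;\xi_{i_m}))$, \quad $\alpha_m=(\|v_m\|/G)^{2-p}$
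\STATE $\tilde v_m=v_m/\alpha_m$ if $U_m<\alpha_m$, and $\tilde v_m=0$ otherwise
\STATE $h_{m+1}=\clip_D(h_m-(D/G)\tilde v_m)$
\ENDFOR
\STATE \textbf{Output:} the mean $\hat x$ of the points $z_m$ in a uniformly random epoch $\mathcal I$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:thin}
Consider a problem in $\mathcal P$.
In both versions and at every smoothing radius, the output $\hat x$ and each point $z_m$ satisfy
\begin{equation}\label{eq:thinstab}
\ete^p\le2(2L)^p\,\frac{KT^{2/q}}n,\qquad\etr\le4L\,\frac{KT^{\max\{2/q,\,1/p\}}}n.
\end{equation}
Moreover, with $\Phi=(F_S)_r$ in the resampling version and $\Phi=F_r$ in the one-pass version,
\begin{equation}\label{eq:thinopt}
\E\Big\|\frac1T\sum_{m\in\mathcal I}\nabla\Phi(z_m)\Big\|\le\frac{\Delta+rL}{\rho K}+\frac{4L}{T^{1/q}}.
\end{equation}
\end{proposition}

\begin{proof}
\step{Step 1: Stability.}
Let $\alpha(\xi)=\min\{1,L(\xi)/G\}^{2-p}$.
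The runs on $S$ and $S^{(i)}$ coincide unless some $m$ has $i_m=i$ and $U_m<\max\{\alpha(\xi_i),\alpha(\xi_i')\}$.
Given the data, this has probability at most $n_i(\alpha(\xi_i)+\alpha(\xi_i'))$, where $n_i$ is the expected number of uses of index $i$.
Note that $\sum_in_i=KT$, and that two gradients of $f_r(\cdot;\xi)$ differ by at most $2L(\xi)$.
The first bound follows from $\E\alpha(\xi)\le(L/G)^{2-p}=T^{2/q-1}$.

For the second, put $a=\min\{2-p,p-1\}$, so that $\alpha(\xi)\le(L(\xi)/G)^a$ and $1+a\le p$.
Then $\E[L(\xi_i)\alpha(\xi_i)]$ and $\E[L(\xi_i)\alpha(\xi_i')]$ are both at most $LT^{-a/p}$.
It remains to note that $1-a/p=\max\{2/q,1/p\}$.

\step{Step 2: Optimization error.}
The unclipped gradient has conditional mean $\nabla\Phi(z_m)$ and $p$th moment at most $L^p$.
Thinning preserves conditional means.
So the conditional bias of $\tilde v_m$ has expected norm at most $G^{1-p}L^p=G/T$.
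Also $\E\|\tilde v_m\|^2=G^{2-p}\E\|v_m\|^p\le G^2/T$.
With sums taken over one epoch, orthogonality of martingale differences gives
\[
\E\Big\|\sum_m(\tilde v_m-\nabla\Phi(z_m))\Big\|\le2G.
\]
For $\|h\|\le D$, expand $\|h_{m+1}-h\|^2\le\|h_m-(D/G)\tilde v_m-h\|^2$ and sum over the epoch.
Maximizing over $h$ yields
\[
\sum_m\langle\tilde v_m,h_m\rangle+D\Big\|\sum_m\tilde v_m\Big\|\le\frac{DG}2+\frac D{2G}\sum_m\|\tilde v_m\|^2,
\]
and the right side has mean at most $DG$.
Integrating over $s_m$ gives $\E\langle\tilde v_m,h_m\rangle\ge\E[\Phi(w_m)-\Phi(w_{m-1})]-DG/T$.
Hence $D\,\E\|\sum_m\nabla\Phi(z_m)\|$ is at most $4DG$ plus the expected decrease of $\Phi$ during the epoch.
These decreases add up to at most $\E[\Phi(0)-\inf\Phi]\le\Delta+rL$.
Summing over epochs and dividing by $KDT$ proves \eqref{eq:thinopt}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\gamma\le\min\{L,\Delta/\delta\}$ and $n\ge CN_q$.
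There is a $(\delta,\gamma)$-accurate algorithm that satisfies, on all of $\mathcal P$ and at every smoothing radius,
\[
\ete\le CL\Big(\frac{N_2}n\Big)^{1/p}\qquad\text{and}\qquad\etr\le CL\,\frac{N_{\max\{2,q-1\}}}n.
\]
\end{theorem}

\begin{proof}
Use the one-pass version with $\rho=\delta/2$, $r=\min\{\delta/2,\Delta/L\}$, $K=\lceil8\Delta/(\delta\gamma)\rceil$ and $T=\lceil(8L/\gamma)^q\rceil$.
The points of an epoch lie within $\rho$ of their mean, so the average in \eqref{eq:thinopt} belongs to $\partial_\delta F(\hat x)$.
Now apply Proposition~\ref{prop:thin}, noting that $q/p=q-1$.
\end{proof}

\subsection{Lower Bound for All Algorithms}

Our main result says that neither bound can be improved by more than a power of $\log n$.

\begin{theorem}\label{thm:lower}
Let $n\ge\max\{3,CN_q\}$ and $\gamma\le\min\{\delta L^2/\Delta,\ c\Delta/(\delta\log^6n)\}$.
Every $(\delta,\gamma)$-accurate algorithm satisfies, at every smoothing radius $r\in(0,\delta]$,
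\[
\sup_{\mathcal P}\ete\ge cL\Big(\frac{N_2}{n\log^{10}n}\Big)^{1/p}\qquad\text{and}\qquad\sup_{\mathcal P}\etr\ge cL\,\frac{N_{\max\{2,q-1\}}}{n\log^{2q+6}n}.
\]
The radius $r$ may depend on the loss $f$.
\end{theorem}

The proof is given in Section~\ref{sec:proof}.

\subsection{Application to Population Rates}

We now make precise what Theorem~\ref{thm:chen} can certify.
A \emph{method} fixes radii with $r+\rho\le\delta$ and returns $\hat x$ together with points $z_1,\dots,z_T\in\mathbb B(\hat x,\rho)$.
Let $A'$ be the algorithm that returns one of these points uniformly at random, and let $\epsilon$ be its on-average gradient stability at radius $r$.
Since $\frac1T\sum_m\nabla F_r(z_m)\in\partial_\delta F(\hat x)$, Theorem~\ref{thm:chen} gives
\[
\E\dist(0,\partial_\delta F(\hat x))\le\mathsf{Cert}:=\E\Big\|\frac1T\sum_{m=1}^T\nabla(F_S)_r(z_m)\Big\|+\Gen(\epsilon).
\]
The case $T=1$, $\rho=0$ is the error decomposition of \citet{chen}.
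The general case includes their analysis of O2NC.

\begin{corollary}\label{cor:rate}
Fix $p,L,\Delta,\delta$, and let
\[
\gamma_n=L\Big(\frac\Delta{\delta Ln}\Big)^{\frac{p-1}{\max\{4p-3,\ p+1\}}}.
\]
For all sufficiently large $n$,
\[
\frac{c\,\gamma_n}{\log^2n}\le\inf_{\mathrm{methods}}\ \sup_{\mathcal P}\ \mathsf{Cert}\le C\gamma_n.
\]
The upper bound is attained by the resampling version of Algorithm~\ref{alg}.
\end{corollary}

\begin{proof}
Put $\mu=\Delta/(\delta Ln)$ and $b=\max\{q+3,2q-1\}$, so that $\gamma_n=L\mu^{1/b}$.
For $g=\gamma/L$ we have $N_j/n=\mu g^{-j-1}$.

For the upper bound, use the parameters in the proof of Theorem~\ref{thm:upper} with $\gamma=\gamma_n$.
The first term of $\mathsf{Cert}$ is at most $\gamma_n$ by \eqref{eq:thinopt}.
By \eqref{eq:thinstab}, $\ete\le CLg^{(b-3)/p}$ and $\etr\le CLg^{b-\max\{3,q\}}$.
Both are at most $CLg^{q-1}$.
Since $(q-1)(p-1)=1$ and $n^{-1/q}\le g$ for large $n$, we get $\Gen(\epsilon)\le CLg$.

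For the lower bound, suppose that $\mathsf{Cert}\le\gamma:=c_0\gamma_n/\log^2n$ on all of $\mathcal P$.
Then $A'$ is $(2\delta,\gamma)$-accurate, because $\partial_\delta F(\hat x)\subseteq\partial_{2\delta}F(z_m)$.
Also $\Gen(\epsilon)\le\gamma$ forces $\epsilon\le CLg^{q-1}$.
Theorem~\ref{thm:lower} applies for large $n$, since $b>q+1$.
It gives
\[
g^{q+3}\ge c\mu/\log^{10}n\qquad\text{and}\qquad g^{2q-1}\ge c\mu/\log^{2q+6}n.
\]
As $10\le2q+6\le2b$, it follows that $g^b\ge c\mu/\log^{2b}n$.
This is false when $c_0$ is small.
\end{proof}

\begin{remark}
The corollary limits the stability certificate and is not a statistical lower bound.
Indeed, Theorem~\ref{thm:upper} reaches the known accuracy $O(n^{-(p-1)/(2p-1)})$.
The threshold $p=4/3$ appears because one constant bounds both $\ete$ and $\etr$.
If $\Gen(\epsilon)$ is replaced by $\Gen(\ete)+\etr$, the same computation with $b=q+3$ gives the exponent $(p-1)/(4p-3)$ for all $p$.
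So separating the two conditions does not close the gap.
\end{remark}

\section{Proof of the Lower Bound}\label{sec:proof}

The instance is built on a tree of depth $K$, and each internal node hides a vector.
To descend one edge, the learner must name a sign pattern correlated with that vector, along with the value of the correlation.
The samples used to find the pattern disagree with that value, and they reveal nothing further down.
Each level therefore uses up new samples.
We then design a loss whose stationary points put much of their weight on correct leaves.

Throughout this section, $c$ and $C$ are absolute constants, and $n$ exceeds a large absolute constant.
We fix an integer $K$ and reals $M\ge1$ and $\pi\in(0,1]$ with
\begin{equation}\label{eq:params}
1\le K\le n,\qquad M^2\le\pi n.
\end{equation}
Let $d=2^{s-1}\in[n^9,2n^9)$, so that $s\asymp\log n$. Put
\[
\alpha=1/200,\qquad\tau=n^{-3},\qquad\tau_*=(2K+2)\tau\le4n^{-2},\qquad\zeta=2e^{-n/2}.
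\]
On $\R^d$ we use the normalized quantities $(y,y')=\frac1d\sum_jy_jy_j'$, $|y|_2=(y,y)^{1/2}$ and $|y|_1=\frac1d\sum_j|y_j|$.

\subsection{The Hard Distributions}

Let $V_k$ be the set of nodes at depth $k$, with root $\circ$ and leaves $V_K$.
An internal node $v$ has one child $v\sigma a$ for each $\sigma\in\{\pm1\}^d$ and $a\in\tau\mathbb Z\cap[\alpha/2,5]$.
It thus has at most $4^d$ children.
The unknown parameter $\theta$ assigns to each internal node a vector
\[
\theta_v\in\Theta=\{y\in\R^d:|y|_1\ge\alpha,\ |y|_2\le4\}.
\]
To draw a sample from $\mathcal D_\theta$, first draw $\varsigma\in\{-1,0,1\}$ with probabilities $\pi/2$, $1-\pi$, $\pi/2$.
The sample is \emph{informative} if $\varsigma\ne0$.
Its noise level is $M_\xi=M$ in that case and $M_\xi=n$ otherwise.
Let $X_v=\theta_v+M_\xi g_v$, where the $g_v$ are independent standard Gaussian vectors.

The \emph{discrepancy} of the edge $v\to v\sigma a$ is $|(\sigma,X_v)-a|$, and its \emph{true discrepancy} is $|(\sigma,\theta_v)-a|$.
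\begin{itemize}[leftmargin=0.6cm,itemsep=0cm]
\item The sample \emph{sees} $v$ if every edge between the root and $v$ has discrepancy at most $\tau_*$.
\item It \emph{accepts} $v$ if, for each $j\ge1$, the $j$th edge counted upward from $v$ has discrepancy at most $2j\tau$.
\end{itemize}
The observation $\xi$ consists of $\varsigma$ and the vectors $X_v$ at the internal nodes that it sees.

Let $\nu_\xi(v)$ be the indicator of acceptance, and let $\nu(v)=\E\nu_\xi(v)$.
Call $v$ \emph{valid} if $\nu(v)\ge1/4$.
Let $Y_v=\clip_{6M}(X_v)/\pi$ if the sample is informative and sees $v$, and $Y_v=0$ otherwise.
Here clipping is in the norm $|\cdot|_2$.
Accepted nodes are seen, so $\nu_\xi$ and $Y$ are functions of $\xi$ alone.
For each $v$ and $\sigma$, a sample accepts at most five children $v\sigma a$.

\begin{lemma}\label{lem:valid}
Let $v$ be valid.
\begin{enumerate}[label=(\roman*),itemsep=0cm]
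\item Every edge above $v$ has true discrepancy at most $\tau_*$. Given $\varsigma$, a sample sees $v$ with probability at least $1-K\zeta$.
\item If $v$ is internal, then $|\E Y_v-\theta_v|_2\le1/n$.
\item If $v$ is internal and $(\sigma,\theta_v)\ge3\alpha/4$, then $\nu(v\sigma a)\ge3/4$ for some $a$.
\end{enumerate}
In addition, $|\E Y_v|_2\le5$ for every internal node, valid or not.
\end{lemma}

\begin{proof}
On any edge, the noise $M_\xi(\sigma,g_v)$ has standard deviation at most $n^{-7/2}$.
So the two discrepancies differ by more than $\tau$ with probability at most $\zeta$.
Validity therefore forces the $j$th edge above $v$ to have true discrepancy at most $(2j+1)\tau$.
Its discrepancy is then at most $(2j+2)\tau$ except with probability $\zeta$, which proves (i).
It also proves (iii), on taking $a$ within $\tau$ of $(\sigma,\theta_v)\le4$.

The clipping error is at most $M(|g_v|_2-2)_+\le M(|g_v|_2^2-1)^2$, whose mean is at most $2M/d$.
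Given $\varsigma$, seeing $v$ is independent of $g_v$.
Hence $\E Y_v$ is a vector within $2M/d$ of $\theta_v$, multiplied by the probability that an informative sample sees $v$.
The remaining claims follow.
\end{proof}

From now on, the $\theta_v$ are independent standard Gaussian vectors, each conditioned to lie in $\Theta$.

\begin{lemma}[Memorization]\label{lem:memory}
Let $w$ be a leaf chosen from $S$ by any randomized rule.
With probability $1-o(1)$, uniformly over such rules, either $w$ is not valid or at least $cKM^2$ informative samples in $S$ do not see $w$.
\end{lemma}

\begin{proof}
\step{Step 1: The posterior.}
Let $I_v$ be the set of indices $i$ such that $\xi_i$ sees $v$, and write $M_i=M_{\xi_i}$. Define
\[
\varpi_v=1+\sum_{i\in I_v}M_i^{-2}\le2n,\qquad\hat\theta_v=\frac1{\varpi_v}\sum_{i\in I_v}\frac{X_{i,v}}{M_i^2},\qquad\Pi_v=\mathcal N(\hat\theta_v,\varpi_v^{-1}\mathrm{Id}).
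\]
Whether a sample sees $v$ is determined by the vectors that it has revealed above $v$.
So the likelihood is proportional to the product of the Gaussian densities of the revealed vectors.
Given $S$, the $\theta_v$ are therefore independent, and $\theta_v$ has the law $\Pi_v$ conditioned on $\Theta$.

\step{Step 2: Every path has many regular nodes.}
Call an internal node $v$ \emph{regular} if
\[
\Pi_v(\Theta)\ge\frac12\qquad\text{and}\qquad\Big|\sum_{i\in D}g_{i,v}\Big|_2\le4\sqrt{|D|}\quad\text{for all }D\subseteq[n].
\]
For a standard Gaussian vector $g$, concentration gives $\mathbb P(|g|_2>4)\le e^{-9d/2}$.
Its density is at most $(2/5)^d$, so
\[
\mathbb P(|g|_1<\alpha)\le(2/5)^d(2\alpha d)^d/d!\le(e/250)^d\le e^{-9d/2}.
\]
Condition on all the $\varsigma_i$ and on the variables at the proper ancestors of $v$. This fixes $I_v$.
If $\theta_v$ were an unconditioned Gaussian, $\Pi_v(\Theta^c)$ would have mean at most $2e^{-9d/2}$.
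By Markov's inequality, it would exceed $1/2$ with probability at most $4e^{-9d/2}$.
Conditioning on $\theta_v\in\Theta$ at most doubles this probability.
So $v$ is irregular with conditional probability at most $(8+2^n)e^{-9d/2}\le e^{-4d}$.

Take a union bound over the paths from the root to a leaf and over subsets of their $K$ internal nodes.
Every path has at least $K/2$ regular nodes, except with probability $4^{dK}2^Ke^{-2dK}=o(1)$.

\step{Step 3: Each regular node loses many samples.}
Consider an edge $v\to v'=v\sigma a$ on the path to $w$ with $\Pi_v(\Theta)\ge1/2$.
Given $S$ and $w$, Step~1 shows that $|(\sigma,\hat\theta_v-\theta_v)|\le\tau$ except with probability $2\zeta$.
Assume that this holds on all such edges, that the event of Step~2 holds, and that $w$ is valid.
For a regular $v$ on the path, Lemma~\ref{lem:valid}(i) gives
\[
\sum_{i\in I_v}\frac{(\sigma,g_{i,v})}{M_i}=(\sigma,\theta_v)+\varpi_v(\sigma,\hat\theta_v-\theta_v)\ge\frac\alpha2-\tau_*-2n\tau.
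\]
Split the sum into three parts.
An index $i\in I_{v'}$ has $|(\sigma,X_{i,v}-\theta_v)|\le2\tau_*$, so these indices contribute at most $2n\tau_*\le8/n$.
The uninformative samples in $I_v\setminus I_{v'}$ contribute at most $4/\sqrt n$, by regularity.
The set $D$ of informative samples in $I_v\setminus I_{v'}$ contributes at most $4\sqrt{|D|}/M$.
Hence $|D|\ge(\alpha/16)^2M^2$.
These sets are disjoint along the path, and none of their members sees $w$.
\end{proof}

\subsection{From a Vector to Sign Patterns}

The gradient supplies a vector in $\R^d$, which the loss must convert into weights on $2^d$ sign patterns.
We do this in $s$ rounds, each of which joins patterns on two adjacent blocks of coordinates.

Let $B$ range over the dyadic intervals of $[d]$, with halves $B'$ and $B''$.
Put $\omega_B=|B|/(sd)$, so that $\sum_B\omega_B=1$.
Let $\mathcal E$ be the Euclidean space of triples $x=(z,y,u)$, where $z\in\R$, $y\in\R^d$ and $u=(u_B)_B$ with $u_B\in\R^{\{\pm1\}^B}$.
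Its norm is
\[
\|x\|^2=z^2+|y|_2^2+\sum_B\omega_B\|u_B\|^2,
\]
and all gradients refer to this norm. Define the closed convex cone
\[
\mathcal K=\{x:|y_j|\le z\text{ for all }j,\ \ u_B\ge0\text{ and }\|u_B\|\le z\text{ for all }B\}.
\]
On $\mathcal K$ we have $\|x\|^2\le3z^2$.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.
Let $\lambda=10^{-10}$ and $\kappa=\lambda/s$, and let $e_B$ be the unit vector of the all-plus pattern. Set
\begin{gather*}
\phi_B(\sigma)=\frac1{2|B|}\sum_{j\in B}(1+\sigma_jy_j),\qquad R_B=(u_{B'}+e_{B'})\otimes(u_{B''}+e_{B''}),\\
Z_B=\frac1{|B|}\sum_{j\in B}y_j^2+\|u_B\|^2+\|u_{B'}\|^2+\|u_{B''}\|^2.
\end{gather*}
For a singleton $B$, put $R_B=(1,1)$ and omit the last two terms of $Z_B$. Finally, let
\[
H_B(y,u)=\chi\Big(\frac{Z_B}5\Big)\Big[\frac12\sum_\sigma\phi_B(\sigma)u_B(\sigma)^2+\kappa\langle u_B,R_B\rangle\Big],\qquad H(x)=z^2\sum_B\omega_BH_B\Big(\frac yz,\frac uz\Big),
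\]
with $H=0$ when $z=0$.

\begin{lemma}\label{lem:signs}
Let $|\vartheta|_2\le5$ and $(1,y,u)\in\mathcal K$.
Suppose that the gradient of $(\vartheta,y)+\lambda H(1,y,u)$ in $(y,u)$ lies within $\lambda\kappa^{3/2}$ of the normal cone to the slice $\mathcal K\cap\{z=1\}$ at this point.
Then the patterns $\sigma\in\{\pm1\}^d$ with $(\sigma,\vartheta)\ge|\vartheta|_1-\alpha/8$ satisfy $\sum_\sigma u_{[d]}(\sigma)^2\ge1/2$.
\end{lemma}

\begin{proof}
\step{Step 1: One block.}
The cutoffs equal $1$ near the slice, and $\phi_B\in[0,1]$ on it.
Dividing the $u_B$ component of the hypothesis by $\lambda$ gives the entrywise identity
\begin{equation}\label{eq:block}
\phi_Bu_B+\kappa(R_B+R_B^{\uparrow})=\ell_Bu_B-o_B+\mathbf r_B,\qquad\text{where }\sum_B\omega_B\|\mathbf r_B\|^2\le\kappa^3.
\end{equation}
The multipliers satisfy $\ell_B\ge0$, $\ell_B(1-\|u_B\|)=0$, $o_B\ge0$ and $\langle o_B,u_B\rangle=0$.
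The vector $R_B^\uparrow$ is twice the derivative in $u_B$ of $\langle u_{\hat B},R_{\hat B}\rangle$, where $\hat B$ is the parent interval, and $R_{[d]}^\uparrow=0$.
Both $R_B$ and $R_B^\uparrow$ are nonnegative and have norm at most $4$.

Let $\bar\phi_B=\sum_\sigma\phi_B(\sigma)u_B(\sigma)^2$.
Pairing \eqref{eq:block} with $u_B$ gives $\ell_B\le\bar\phi_B+8\kappa+\|\mathbf r_B\|$.
On the set $\{\phi_B\ge\ell_B\}$, the same identity gives $\kappa R_B\le\mathbf r_B$.
So every probability vector $\mathsf P$ with $\mathsf P\le R_B^2$ entrywise satisfies
\begin{equation}\label{eq:score}
\E_{\mathsf P}\phi_B\le\ell_B+\frac{\|\mathbf r_B\|^2}{\kappa^2}\le\bar\phi_B+9\kappa+\frac{2\|\mathbf r_B\|^2}{\kappa^2}.
\end{equation}

\step{Step 2: Summing over blocks.}
For $B=\{j\}$, take a point mass with $\E_{\mathsf P}\phi_B=(1+|y_j|)/2$.
Otherwise take the product of $u_{B'}^2+(1-\|u_{B'}\|^2)e_{B'}$ and the analogous vector for $B''$.
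This choice has $\mathsf P\le R_B^2$ and $\E_{\mathsf P}\phi_B\ge(\bar\phi_{B'}+\bar\phi_{B''})/2$.
Multiply \eqref{eq:score} by $|B|/d=s\omega_B$ and sum over $B$.
The terms $\bar\phi_B$ with $B\ne[d]$ cancel.
With $\phi^*=(1+|y|_1)/2=\max_\sigma\phi_{[d]}(\sigma)$, we obtain
\[
\phi^*(1-\|u_{[d]}\|^2)+\sum_\sigma u_{[d]}(\sigma)^2\big(\phi^*-\phi_{[d]}(\sigma)\big)=\phi^*-\bar\phi_{[d]}\le11\lambda.
\]
Since $\phi^*\ge1/2$, the patterns with $\phi^*-\phi_{[d]}(\sigma)\le22\lambda$ have total weight $\sum_\sigma u_{[d]}(\sigma)^2\ge1/2$.

\step{Step 3: Correlation with $\vartheta$.}
The entries of $\nabla_yH$ are at most $1/4$ in absolute value.
So some normal vector $\mathbf n$ to $[-1,1]^d$ at $y$ has $|\mathbf n-\vartheta|_2\le\lambda$.
For a pattern from Step~2, put $b_j=|y_j|-\sigma_jy_j\in[0,2]$.
Then $|b|_1\le44\lambda$ and $|b|_2^2\le88\lambda$.
Whenever $\mathbf n_j\ne0$, we have $y_j=\operatorname{sign}\mathbf n_j$. Therefore
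\[
|\mathbf n|_1-(\sigma,\mathbf n)=\frac1d\sum_j|\mathbf n_j|b_j\le(5+\lambda)\sqrt{88\lambda}.
\]
It follows that $|\vartheta|_1-(\sigma,\vartheta)\le60\sqrt\lambda\le\alpha/8$.
\end{proof}

\subsection{The Hard Loss}

The variable is $(x,t)$, where $x$ has one block $x_v=(z_v,y_v,u_v)\in\mathcal E$ for each node and $t\in\R^{V_K}$.
We call $z_v^2$ the \emph{mass} of $v$, and write $m_k=\sum_{v\in V_k}z_v^2$ and $m_{\ge k}=\sum_{j\ge k}m_j$.
Let $\mathcal C$ be the product of the cones $\mathcal K$ over all nodes, and let $\varrho=\dist(x,\mathcal C)^2$.

We use absolute constants $c_1,\Lambda,C_0,c_2$, chosen in this order, with $c_1,c_2$ small and $\Lambda,C_0$ large.
Put $\beta=c_1s^{-2}$, $\eta=c_2s^{-2}$ and $Q_0=C_0K$. Define
\begin{align*}
Q&=\Lambda m_{\ge0}+\varrho/\eta,\qquad\qquad U=2\sum_{k=0}^K\chi(m_k)\sum_{v\in V_k}\nu_\xi(v)z_v^2,\\
W_k&=\sum_{v\in V_k}\Big[z_v(Y_v,y_v)+\lambda H(x_v)+\beta\sum_{\sigma,a}\nu_\xi(v\sigma a)\,u_{v,[d]}(\sigma)\,z_{v\sigma a}\Big],\\
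W&=\chi(\varrho)\Big[\chi(m_{\ge0})z_\circ+\sum_{k<K}\chi(m_{\ge k}/4)W_k\Big],\qquad\psi=\chi\Big(\frac{m_K+\|t\|^2}9\Big)\sum_{w\in V_K}t_wz_w.
\end{align*}
Let $\hub(Q)=Q$ for $Q\le Q_0$ and $\hub(Q)=2\sqrt{Q_0Q}-Q_0$ otherwise.
The loss, which does not depend on $\theta$, is
\begin{equation}\label{eq:loss}
f(x,t;\xi)=\hub(Q)-\Lambda U-W+\sqrt{1+\|t\|^2}+\frac{\varsigma M}\pi\,\psi.
\end{equation}
The term $U$ rewards mass on accepted nodes.
The terms with coefficient $\beta$, which we call \emph{links}, create mass at the next depth.
The cutoffs in $W$ keep only a bounded amount of mass exposed to the noise in $Y$.
The last term has mean zero and makes changes at the leaves visible in the gradient.

The next lemma collects routine estimates. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:reg}
The following hold for every $\theta$.
\begin{enumerate}[label=(\roman*),itemsep=0cm]
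\item We have $\|\nabla H(x_v)\|\le C\|x_v\|$.
The population versions of $U$ and $W$ have $C$-Lipschitz gradients, with $\|\nabla U\|\le C\sqrt K$ and $\|\nabla W\|\le C$.
On $\mathcal C$ they satisfy $\sum_{k:m_{\ge k}\le8}|W_k|\le C$, and
\[
\mathbf l:=\sum_{k<K}\chi(m_{\ge k}/4)\,\nabla(\text{links in }W_k)
\]
has norm at most $C\beta\sqrt s$.
These constants do not depend on $c_1,\Lambda,C_0,c_2$.
\item The loss has $L(\xi)\le C(\sqrt{K/\eta}+|\varsigma|M/\pi)$, and $\nabla F$ is $(C/\eta)$-Lipschitz.
\item The initial gap satisfies $\E[F_S(0)-\inf F_S]\le CK$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:stat}
If $\|\nabla F(x,t)\|\le\eta$, then $\|t\|\le2\eta$, $m_K\le3$, and the valid leaves have total mass at least $3/4$.
\end{lemma}

\begin{proof}
Here $U$ and $W$ denote the population versions, obtained by replacing $\nu_\xi$ and $Y$ with their means.
The bound on $t$ follows from $\nabla_tF=t/\sqrt{1+\|t\|^2}$.
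For $v\in V_k$ we have $\partial U/\partial z_v=\mathsf c_vz_v$, where
\[
\mathsf c_v=4\chi(m_k)\nu(v)+4\chi'(m_k)\sum_{v'\in V_k}\nu(v')z_{v'}^2.
\]
Thus $\mathsf c_v\le4\nu(v)$, with equality if $m_k\le1$, and $\mathsf c_v=0$ if $m_k\ge2$.
Let $\mathbf e=(1,0,0)\in\mathcal K$.

\step{Step 1: Reduction to the cone.}
The function $Q$ is positively homogeneous of degree two, and $Q\ge\|x\|^2/11$ by \eqref{eq:norm}.
If $Q>Q_0$, then $\langle\nabla\hub(Q),x\rangle=2\sqrt{Q_0Q}$, so $\|\nabla\hub(Q)\|\ge\sqrt{Q_0}/2$.
For large $C_0$ this exceeds $1+\|\nabla(\Lambda U+W)\|$, which is impossible.
Hence $Q\le Q_0$.

Let $\bar x$ be the projection of $x$ onto $\mathcal C$, and let $\mathbf n=x-\bar x$.
The vector $\mathbf g=\nabla_xF+\nabla W$ has norm at most $C$, and
\[
(2/\eta)\,\mathbf n_v+\Lambda(2-\mathsf c_v)z_v\mathbf e=\mathbf g_v.
\]
So the $(y,u)$ part of $\mathbf n_v$ has norm at most $\eta\|\mathbf g_v\|/2$.
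If $\bar z_v>0$, then $\mathbf n_v\perp\bar x_v$ bounds the $z$ part by $\sqrt2$ times this amount.
If $\bar z_v=0$, the $z$ part equals $z_v$, and $(2/\eta-2\Lambda)|z_v|\le\|\mathbf g_v\|$.
Altogether, $\|\mathbf n\|\le C\eta$.

The function $\mathcal R=\Lambda U+W-\Lambda m_{\ge0}$ has a $C$-Lipschitz gradient, and $\nabla_xF=(2/\eta)\mathbf n-\nabla\mathcal R(x)$. Therefore
\[
\nabla\mathcal R(\bar x)=\mathbf N+\mathbf r,\qquad\|\mathbf r\|\le C\eta,
\]
where $\mathbf N=(2/\eta)\mathbf n$ is normal to $\mathcal C$ at $\bar x$.
It suffices to show that $\bar x$ has $m_K\le2$ and mass at least $4/5$ on valid leaves.
We now write $x$ for $\bar x$.

\step{Step 2: The equation at one node.}
Let $J_v=z_v(\E Y_v,y_v)+\lambda H(x_v)$ for internal nodes, and $J_v=0$ for leaves.
For $v\in V_k$,
\begin{equation}\label{eq:node}
\big(b_vz_v+\mathbf 1_{v=\circ}\,\chi(m_{\ge0})\big)\mathbf e+\chi(m_{\ge k}/4)\nabla J_v+\mathbf l_v=\mathbf N_v+\mathbf r_v.
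\end{equation}
Here $b_v$ is $\Lambda(\mathsf c_v-2)$ plus the contribution of the derivatives of the cutoffs in $W$.
By Lemma~\ref{lem:reg}(i), there is a constant $C_1$, independent of $\Lambda$, such that
\[
|b_v-\Lambda(\mathsf c_v-2)|\le C_1\qquad\text{and}\qquad\|\nabla J_v\|\le C_1z_v.
\]
We take $\Lambda=3C_1+2$.
Note that $\langle\mathbf N_v,x_v\rangle=0$ and $\langle\mathbf N_v,\mathbf e\rangle\le0$.

Call $v$ \emph{negligible} if $\lambda\kappa^{3/2}z_v\le\|\mathbf l_v-\mathbf r_v\|$.
Such nodes have total mass at most $(\|\mathbf l\|+\|\mathbf r\|)^2s^3/\lambda^5$.
This is at most $1/10$ when $c_1$ and $c_2$ are small.

Suppose that $v$ is not valid or that $m_k\ge2$.
Then $\mathsf c_v\le1$.
The root term in \eqref{eq:node} vanishes, because the root is valid and $\chi(m_{\ge0})=0$ when $m_0\ge2$.
Pairing \eqref{eq:node} with $x_v$ and using $\|x_v\|\le2z_v$ gives
\[
(\Lambda-3C_1)z_v^2\le2z_v\|\mathbf l_v-\mathbf r_v\|.
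\]
So $v$ is negligible. In particular, $m_k<2$ for every $k$.

Suppose instead that $\nu(v)\ge3/4$ and $m_k\le1$.
Then $\mathsf c_v\ge3$ and $b_v\ge C_1$.
Pairing \eqref{eq:node} with $\mathbf e$ gives
\begin{equation}\label{eq:grow}
\mathbf 1_{v=\circ}\,\chi(m_{\ge0})+\langle\mathbf l_v,\mathbf e\rangle\le\|\mathbf r_v\|.
\end{equation}

\step{Step 3: The mass reaches the leaves.}
If $m_{\ge0}\le1$, then \eqref{eq:grow} at the root gives $1\le\|\mathbf r\|$, which is false.
So there is a largest $k_0$ with $m_{\ge k_0}>1$.
We have $m_k\le1$ for $k>k_0$, and $m_{\ge k_0}<3$.
In particular, $\chi(m_{\ge k}/4)=1$ for all $k\ge k_0$.

Let $\mathcal T$ be the set of internal nodes of depth at least $k_0$ that are not negligible.
Every $v\in\mathcal T$ is valid and has $z_v>0$.
The $(y,u)$ part of \eqref{eq:node}, divided by $z_v$, is the hypothesis of Lemma~\ref{lem:signs} for $x_v/z_v$ and $\vartheta=\E Y_v$.
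By that lemma and Lemma~\ref{lem:valid}(ii), the patterns with $(\sigma,\theta_v)\ge3\alpha/4$ satisfy $\sum_\sigma u_{v,[d]}(\sigma)^2\ge z_v^2/2$.

By Lemma~\ref{lem:valid}(iii), each of these patterns has a child $w=v\sigma a$ with $\nu(w)\ge3/4$.
At this child, \eqref{eq:grow} gives $\frac34\beta u_{v,[d]}(\sigma)\le\|\mathbf r_w\|$.
These children are distinct, so
\[
\frac9{32}\beta^2\sum_{v\in\mathcal T}z_v^2\le\|\mathbf r\|^2\le C\eta^2.
\]
For small $c_2$, the mass of $\mathcal T$ is at most $1/10$.
Every node of depth at least $k_0$ is negligible, belongs to $\mathcal T$, or is a valid leaf.
Since $m_{\ge k_0}>1$, the valid leaves have mass at least $4/5$.
\end{proof}

\subsection{From Memorization to Instability}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\step{Step 1: The gradient in $t$.}
We first work with the unscaled loss \eqref{eq:loss}.
By Lemma~\ref{lem:reg}(ii), there is $\delta_0=c\eta^2\le\eta$ such that $\partial_{\delta_0}F$ lies everywhere within $\eta/2$ of $\nabla F$.
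Suppose that $\E\dist(0,\partial_{\delta_0}F(A(S)))\le\eta/4$ for every $\theta$.
Then $\|\nabla F(A(S))\|\le\eta$ with probability at least $1/2$.

For $r\le\delta_0$ we can write
\[
\nabla_tf_r(\cdot\,;\xi)=h+\frac{\varsigma M}\pi\Psi,
\]
where $h$ and $\Psi=\nabla_t\psi_r$ do not depend on $\xi$ or $\theta$, with $\|h\|\le1$ and $\|\Psi\|\le C$.
Let $\widetilde\Psi_w=(|\Psi_w|-|h_w|)_+$.
Below, these vectors are evaluated at $A(S)$, and a superscript $(i)$ means evaluation at $A(S^{(i)})$.
Let $P$ be the coordinate projection onto the valid leaves.
When $\|\nabla F(A(S))\|\le\eta$, Lemma~\ref{lem:stat} shows that the cutoff in $\psi$ equals $1$ on the smoothing ball.
In that case $\Psi=(z_w)_{w\in V_K}$ and $\|h\|\le3\eta$, so $\|P\widetilde\Psi\|^2\ge1/2$.
Hence $\E\|P\widetilde\Psi\|^2\ge1/4$, where expectations now include $\theta$.

\step{Step 2: Leaves that a sample does not see.}
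Let $P_i$ project onto the valid leaves that $\xi_i$ does not see.
Apply Lemma~\ref{lem:memory} to a leaf $w$ drawn with probability proportional to $\widetilde\Psi_w^2$, or chosen arbitrarily if $\widetilde\Psi=0$. This gives
\begin{equation}\label{eq:in}
\sum_{i=1}^n\E\big[\varsigma_i^2\|P_i\widetilde\Psi\|^2\big]\ge cKM^2\big(\E\|P\widetilde\Psi\|^2-o(1)\big)\ge cKM^2.
\end{equation}
Given $\theta$, the output $A(S^{(i)})$ is independent of $\xi_i$.
So Lemma~\ref{lem:valid}(i) gives
\begin{equation}\label{eq:out}
\E\|P_i\Psi^{(i)}\|^2+\E\|P_ih^{(i)}\|^2\le CK\zeta,
\end{equation}
which is exponentially small in $n$.

\step{Step 3: The two stabilities.}
Put $\Gamma=M\pi^{-1/q}$.
For a fresh sample, symmetry of $\varsigma$ and convexity give
\[
\E_\varsigma\Big\|h-h^{(i)}+\frac{\varsigma M}\pi(\Psi-\Psi^{(i)})\Big\|^p\ge\Gamma^p\|\Psi-\Psi^{(i)}\|^p\ge c\,\Gamma^p\|\Psi-\Psi^{(i)}\|^2.
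\]
Moreover, $\|\Psi-\Psi^{(i)}\|^2\ge\frac12\|P_i\widetilde\Psi\|^2-\|P_i\Psi^{(i)}\|^2$.

For an informative training sample $\xi_i$, apply $P_i$ to the difference of its two gradients in $t$.
Since $M/\pi\ge1$, the result has norm at least
\[
\frac M\pi\big(\|P_i\widetilde\Psi\|-\|P_ih^{(i)}\|-\|P_i\Psi^{(i)}\|\big).
\]
Also $\|P_i\widetilde\Psi\|\ge c\|P_i\widetilde\Psi\|^2$, because $\widetilde\Psi$ is bounded.
Combining these bounds with \eqref{eq:in} and \eqref{eq:out}, we obtain
\begin{equation}\label{eq:unscaled}
\E_\theta[\ete^p]\ge c\,\Gamma^p\,\frac{KM^2}n,\qquad\E_\theta[\etr]\ge c\,\frac{KM^3}{\pi n}.
\end{equation}

\step{Step 4: Choice of parameters.}
Replace $f$ by $\frac{4\gamma\delta}{\eta\delta_0}f(\frac{\delta_0}\delta\,\cdot\,;\xi)$.
This multiplies gradients by $4\gamma/\eta$ and radii by $\delta/\delta_0$.
Accuracy $(\delta,\gamma)$ for the new loss is thus the hypothesis of Step~1.
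For a small absolute constant $c_3$, set
\[
\Gamma=\frac{c_3\eta L}\gamma,\qquad K=\Big\lfloor\frac{c_3^2\eta^3\Delta}{\delta\gamma}\Big\rfloor,\qquad(M,\pi)=(\Gamma,1)\ \text{ or }\ (1,\Gamma^{-q}).
\]
Recall that $\eta\asymp\log^{-2}n$.
The conditions on $\gamma$ give $1\le K\le\eta\Gamma^2$, so $\Gamma\ge1$.
The condition on $n$ gives $\Gamma^q\le n$, so \eqref{eq:params} holds.
By Lemma~\ref{lem:reg}, the scaled loss has
\[
(\E L(\xi)^p)^{1/p}\le C\gamma\Gamma/\eta\le L\qquad\text{and}\qquad\E[F_S(0)-\inf F_S]\le C\gamma\delta K/\eta^3\le\Delta.
\]
So all these problems belong to $\mathcal P$.

With $(M,\pi)=(\Gamma,1)$, the bounds \eqref{eq:unscaled} become
\[
\sup_\theta\ete^p\ge cL^pK\Gamma^2/n\qquad\text{and}\qquad\sup_\theta\etr\ge cLK\Gamma^2/n.
\]
With $(M,\pi)=(1,\Gamma^{-q})$, they give $\sup_\theta\etr\ge cLK\Gamma^{q-1}/n$.
Since $K\Gamma^j\ge c^{j+1}N_j/\log^{2j+6}n$, the theorem follows.
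\end{proof}

\section{Conclusion}\label{sec:end}

We have determined the strength of on-average gradient stability for Goldstein stationarity under a $p$th moment condition.
The generalization bound of \citet{chen} is tight.
Their stability bound is optimal up to logarithms when $p=2$, and thinning improves it to the optimum when $p<2$.
Even with the most stable algorithm, their theorem certifies a rate polynomially slower than the one-pass rate.
Our main lower bound loses logarithmic factors and uses a dimension exponential in a power of $n$.
Removing those factors and finding the optimal stability in polynomial dimension are left open.

\appendix

\section{Proof of Lemma~\ref{lem:reg}}\label{app}

All functions below have locally Lipschitz gradients, so it suffices to bound second derivatives almost everywhere.
Comparing $x_v$ with its projection onto $\mathcal K$ gives $\|x_v\|\le\sqrt3|z_v|+(1+\sqrt3)\dist(x_v,\mathcal K)$. Hence
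\begin{equation}\label{eq:norm}
\|x_v\|^2\le11\big(z_v^2+\dist(x_v,\mathcal K)^2\big).
\end{equation}

\step{The function $H$.}
The bracket in $H_B$ is a cubic polynomial whose multilinear forms are bounded by an absolute constant in the norm $Z_B^{1/2}$.
So $H_B$ is supported on $Z_B\le10$, and it is bounded by $C$ together with its first two derivatives.
Write $\mathbf w$ for its variables.
For $z\ne0$, the second derivatives of $z^2H_B(\mathbf w/z)$ are
\[
H_B'',\qquad H_B'-H_B''\hat{\mathbf w},\qquad2H_B-2H_B'\hat{\mathbf w}+H_B''[\hat{\mathbf w},\hat{\mathbf w}],
\]
evaluated at $\hat{\mathbf w}=\mathbf w/z$. All three are bounded by $C$.
This function vanishes near every point with $z=0$ and $\mathbf w\ne0$, and it vanishes to first order at the origin.
Since $\sum_B\omega_B(z^2+Z_B)\le3\|x\|^2$, the gradient of $H$ is $C$-Lipschitz, with $H(0)=0$ and $\nabla H(0)=0$.

\step{The function $W$.}
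The function $W$ is affine in $(Y,\nu_\xi)$.
The following bounds hold for one sample and for any average of samples, with $\bar Y=1+\max_v|Y_v|_2$ computed from the averaged vectors.
Let $\rho_k$ be the norm of the part of $x$ at depths $k$ and $k+1$.
The links in $W_k$ form a bilinear map of norm at most $\beta\sqrt{5s}$, because $\omega_{[d]}=1/s$ and at most five values of $a$ are accepted for each $v$ and $\sigma$. Hence
\[
|W_k|\le C\bar Y\rho_k^2,\qquad\|\nabla W_k\|\le C\bar Y\rho_k,\qquad\|\nabla^2W_k\|\le C\bar Y.
\]
The cutoff $\chi(\varrho)\chi(m_{\ge k}/4)$ and its first two derivatives are bounded by $C$.
They vanish unless $\varrho\le2$ and $m_{\ge k}\le8$.
By \eqref{eq:norm}, the sum of $\rho_k^2$ over all such $k$ is at most $C$.
Each depth occurs in at most two of the $W_k$.
The product rule and the Cauchy--Schwarz inequality now bound $|W|$, $\|\nabla W\|$ and $\|\nabla^2W\|$ by $C\bar Y$; the root term contributes at most $C$ to each.
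The same estimates give the bounds on $\sum_k|W_k|$ and on $\mathbf l$.
For the population, $\bar Y\le6$ by Lemma~\ref{lem:valid}.
For one sample, $\bar Y\le1+6|\varsigma|M/\pi$.

\step{The remaining terms.}
The function $U$ is a sum of $K+1$ terms in disjoint variables.
Each takes values in $[0,4]$ and has first and second derivatives bounded by $C$.
This completes (i).

The function $\psi$ and its gradient are bounded by $C$.
Since $\Lambda\le1/\eta$, we have $\|\nabla Q\|^2\le8Q/\eta$ and $\|\nabla^2Q\|\le4/\eta$.
Also $\hub'(Q)=\min\{1,\sqrt{Q_0/Q}\}$ and $|\hub''(Q)|\le1/(2Q)$.
So $\hub(Q)$ has gradient at most $C\sqrt{K/\eta}$ and Hessian at most $C/\eta$.
The term containing $\psi$ is absent from $F$, and (ii) follows.

\step{The initial gap.}
The bounds above give
\[
F_S(0)-\inf F_S\le CK+C\max_v\Big|\frac1n\sum_iY_{i,v}\Big|_2+\frac{CM}{\pi n}\Big|\sum_i\varsigma_i\Big|.
\]
The last term has mean at most $CM/\sqrt{\pi n}\le C$.
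Let $n_1$ be the number of informative samples.
For each of them, $\pi Y_{i,v}$ is $\theta_v+Mg_{i,v}$ multiplied by a number in $[0,1]$.
By convexity,
\[
\Big|\frac1n\sum_iY_{i,v}\Big|_2\le\frac{4n_1}{\pi n}+\frac M{\pi n}\max_D\Big|\sum_{i\in D}g_{i,v}\Big|_2,
\]
where $D$ ranges over sets of informative samples.
There are at most $2^{n+1}4^{dK}$ pairs $(v,D)$.
By Gaussian concentration, the maximum over these pairs has conditional mean at most $C\sqrt{n_1K}$.
Since $\E n_1=\pi n\ge M^2$, the middle term has mean at most $C\sqrt K$.
This proves (iii). \qed

\end{document}
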